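# A short analysis of a splitting for three-by-three block saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aslani, Salkuyeh and Beik introduced a splitting for three-by-three block saddle point systems in which $A$ is symmetric positive definite and $B$, $C$ have full row rank. It depends on a symmetric positive definite matrix $S$. We derive their convergence, spectral and minimal polynomial theorems from one observation: a single step of the iteration solves two of the three block equations exactly. Convergence follows by expanding a square, without using eigenvalues. The spectral theorem needs no case analysis on the eigenvector blocks, and the minimal polynomial needs no matrix computation. The convergence proof requires $2S-BA^{-1}B^T$ to be positive definite only on the null space of $C$, and this weaker condition is also necessary for convergence from every initial guess.

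## 1 Introduction

We study the linear system

$$
\mathcal B\mathbf x\equiv
\begin{pmatrix}A&B^T&0\\-B&0&-C^T\\0&C&0\end{pmatrix}
\begin{pmatrix}x\\y\\z\end{pmatrix}=\mathbf b, \tag{1}
$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), and $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{l\times m}$ have full row rank. These assumptions hold throughout. They imply that

$$K=BA^{-1}B^T$$

is SPD. Systems of this kind occur in least squares problems and in quadratic programming.

Huang and Ma [7] analyzed a block diagonal preconditioner for the symmetric form of (1), and Xie and Li [12] gave three further block preconditioners. Cao [5] applied shift-splitting to (1). Aslani, Salkuyeh and Beik [1] then proposed the splitting (2) below, which involves an SPD matrix $S$ and induces a preconditioner $\mathcal P$. A numerical comparison with other preconditioners appears in [4]. The theory in [1] consists of three results, each with its own proof.

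- The iteration converges if $2S\succ K$ [1, Theorem 2]. The proof writes the eigenvalues of the iteration matrix in terms of Rayleigh quotients. It bounds them using the Courant–Fischer theorem and a spectral characterization of the order $\succ$.
- The matrix $\mathcal P^{-1}\mathcal B$ has the eigenvalue $1$ with multiplicity at least $n+l$, and its other eigenvalues have the form $y^*Ky/y^*Sy$ [1, Theorem 3]. The proof, which also describes the eigenvectors, distinguishes cases according to which of their blocks vanish.
- If $S=K$, all eigenvalues equal $1$ and the minimal polynomial has degree two [1, Theorem 4]. The proof scales by matrix square roots, computes the resulting three-by-three block matrix, and squares its difference from the identity.

Eigenvector calculations and explicit block inverses are also the methods of the later papers [2, 3] on related splittings.

Here each of the three results is deduced in a few lines from one elementary lemma, and no result from the literature is invoked. The ingredients have precedents. The two relations that define our subspace $\mathcal V$ are derived in [1] for individual eigenvectors, and the final Rayleigh quotient step in our Theorem 2 is the one used there. It is known for constraint preconditioners that one step enforces the constraints; see de Sturler and Liesen [6]. Our convergence proof adapts the classical energy argument behind the Ostrowski–Reich and Householder–John theorems for positive definite systems; see [11]. The simplification comes from applying the two relations to the whole range of the iteration matrix. This makes the energy argument available although $\mathcal B$ is neither symmetric nor definite.

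Section 2 contains the lemma and the convergence proof. Section 3 treats the preconditioned matrix, and Section 4 concludes.

We write $(x;y;z)$ for a column vector with blocks of lengths $n$, $m$, $l$, and $y^*$ for the conjugate transpose of $y$. The null space of $C$ is $\operatorname{null}(C)$, and $X\succ Y$ means that $X-Y$ is SPD. Iterates are real, while eigenvectors may be complex.

## 2 The iteration scheme and its convergence

Fix an SPD matrix $S\in\mathbb R^{m\times m}$. The splitting of [1] is

$$
\mathcal B=\mathcal P-\mathcal R,\qquad
\mathcal P=\begin{pmatrix}A&B^T&0\\0&S&-C^T\\0&C&0\end{pmatrix},\qquad
\mathcal R=\begin{pmatrix}0&0&0\\B&S&0\\0&0&0\end{pmatrix}, \tag{2}
$$

and the associated iteration is

$$
\mathcal P\mathbf x^{(k+1)}=\mathcal R\mathbf x^{(k)}+\mathbf b,\qquad k=0,1,2,\dots \tag{3}
$$

The matrices $\mathcal B$ and $\mathcal P$ have the same first and third block rows. Let $\mathcal V$ be the subspace annihilated by these rows:

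$$
\mathcal V=\{(x;y;z)\in\mathbb C^{n+m+l}:\ Ax+B^Ty=0,\ \ Cy=0\}.
$$

**Lemma 1.** *For $w=(x;y;z)\in\mathcal V$,*

$$
\mathcal Pw=\begin{pmatrix}0\\Sy-C^Tz\\0\end{pmatrix},\qquad
\mathcal Bw=\begin{pmatrix}0\\Ky-C^Tz\\0\end{pmatrix},\qquad
\mathcal Rw=\begin{pmatrix}0\\(S-K)y\\0\end{pmatrix}. \tag{4}
$$

*The matrices $\mathcal P$ and $\mathcal B$ are nonsingular, and the range of $\mathcal G=\mathcal P^{-1}\mathcal R$ lies in $\mathcal V$.*

*Proof.* On $\mathcal V$ we have $Bx=-Ky$, which gives (4). If $\mathcal Pw=0$ or $\mathcal Bw=0$, then $w\in\mathcal V$, and multiplying the middle block by $y^*$ gives $y^*Sy=0$ or $y^*Ky=0$. Hence $y=0$, and then $x=0$ and $C^Tz=0$, so $w=0$. Finally, the first and third block rows of $\mathcal P\mathcal G=\mathcal R$ are zero, so the columns of $\mathcal G$ lie in $\mathcal V$. ∎

The following theorem contains [1, Theorem 2].

**Theorem 1.** *Let $A$ and $S$ be SPD, and let $B$ and $C$ have full row rank. Suppose that*

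$$
y^T(2S-K)y>0\quad\text{for all real nonzero } y\in\operatorname{null}(C), \tag{5}
$$

*which holds in particular if $2S\succ BA^{-1}B^T$. Then (3) converges to the unique solution of (1) from every initial guess.*

*Proof.* The errors $e_k=\mathbf x^{(k)}-\mathcal B^{-1}\mathbf b=(x_k;y_k;z_k)$ satisfy $\mathcal Pe_{k+1}=\mathcal Re_k$, so $e_k\in\mathcal V$ for $k\ge1$. For such $k$ put $d_k=y_k-y_{k+1}\in\operatorname{null}(C)$. By (4), the middle block of the recursion reads $Sd_k=Ky_k-C^Tz_{k+1}$. Thus $d_k^TSd_k=d_k^TKy_k$, and

$$
y_{k+1}^TKy_{k+1}=(y_k-d_k)^TK(y_k-d_k)=y_k^TKy_k-d_k^T(2S-K)d_k .
$$

By (5), the nonnegative sequence $y_k^TKy_k$ is nonincreasing. Its differences therefore tend to zero, and (5) gives $d_k\to0$. Consequently

$$
\mathcal Be_{k+1}=\mathcal R(e_k-e_{k+1})=\bigl(0;(S-K)d_k;0\bigr)\to0,
$$

and so $e_k\to0$. ∎

## 3 The preconditioned matrix and its spectrum

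Put $\mathcal H=\mathcal P^{-1}\mathcal B=I-\mathcal G$. The next two theorems give [1, Theorems 3 and 4]. Their proofs depend only on Lemma 1.

**Theorem 2.** *Let $A$ and $S$ be SPD, and let $B$ and $C$ have full row rank. Then every eigenvalue of $\mathcal H$ is real and positive. More precisely:*

*(i) The eigenspace for the eigenvalue $1$ consists of all vectors $(x;-S^{-1}Bx;z)$. This eigenvalue therefore has geometric multiplicity $n+l$ and algebraic multiplicity at least $n+l$.*

*(ii) A nonzero vector $w=(x;y;z)$ is an eigenvector for $\lambda\ne1$ if and only if*

$$
x=-A^{-1}B^Ty,\qquad Cy=0,\qquad (K-\lambda S)y=(1-\lambda)C^Tz. \tag{6}
$$

*In that case $y\neq0$ and*

$$
\lambda=\frac{y^*BA^{-1}B^Ty}{y^*Sy}>0 .
$$

*Proof.* The equation $\mathcal Hw=w$ means $\mathcal Rw=0$, that is, $Bx+Sy=0$. This is (i).

An eigenvector for $\lambda\ne1$ satisfies $w=\mathcal Gw/(1-\lambda)\in\mathcal V$. The first two equations in (6) say that $w\in\mathcal V$, and by (4) the third then says that $\mathcal Bw=\lambda\mathcal Pw$. We have $y\ne0$, since otherwise $\mathcal Rw=0$ by (4), and $\lambda=1$. Multiplying the third equation by $y^*$ gives $y^*Ky=\lambda\,y^*Sy$. ∎

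**Remark 1.** In [1, Theorem 3], the eigenvectors for $\lambda\ne1$ are written as $(-A^{-1}B^Ty;y;z)$, with any nonzero $y\in\operatorname{null}(C)$ and arbitrary $z$. Every such eigenvector has this form, which is what the argument in [1] establishes and what Theorem 2 recovers. The converse is false: since $C^T$ is injective, (6) determines $z$ from $y$ and $\lambda$. Condition (6) is the exact characterization.

**Theorem 3.** *Under the assumptions of Theorem 2, suppose that $Sy=Ky$ for all $y\in\operatorname{null}(C)$, which holds in particular if $S=BA^{-1}B^T$. Then the minimal polynomial of $\mathcal H$ is $(t-1)^2$. In particular, all its eigenvalues equal $1$.*

*Proof.* By (4), $\mathcal R$ vanishes on $\mathcal V$, which contains the range of $\mathcal G$. Hence $\mathcal G^2=\mathcal P^{-1}\mathcal R\mathcal G=0$. Also $\mathcal G\ne0$, because $\mathcal R\ne0$. ∎

**Remark 2.** If $C$ is square, then $\operatorname{null}(C)=\{0\}$ and Theorem 3 applies to every SPD matrix $S$. Preconditioned GMRES then terminates within two steps in exact arithmetic. This is the situation in [1, Example 1], so the two-step convergence reported there does not depend on $S=I$ being close to $K$.

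This completes the proofs of the three results of [1]. We add a supplement, not used above, showing that condition (5) is sharp.

**Theorem 4.** *Under the assumptions of Theorem 2, let the columns of $Z\in\mathbb R^{m\times(m-l)}$ be a basis of $\operatorname{null}(C)$ with $Z^TSZ=I$, and put $T=Z^TKZ$. Then*

$$
\det(tI-\mathcal H)=(t-1)^{n+2l}\det(tI-T),
$$

*where the last factor is $1$ if $l=m$. Moreover, (3) converges from every initial guess if and only if (5) holds.*

*Proof.* On $\mathcal V$ use the coordinates $(c,z)\in\mathbb C^{m-l}\times\mathbb C^l$, where $y=Zc$. Thus $\dim\mathcal V=m$. Since the range of $I-\mathcal H$ lies in $\mathcal V$, the matrix $\mathcal H$ preserves $\mathcal V$ and induces the identity on the quotient by $\mathcal V$, which has dimension $n+l$.

Let $w\in\mathcal V$ and $\mathcal Hw$ have coordinates $(c,z)$ and $(c',z')$. By (4),

$$SZc'-C^Tz'=KZc-C^Tz,$$

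and multiplication by $Z^T$ gives $c'=Tc$. Since $\mathcal H$ also fixes every vector $(0;0;z)$, its restriction to $\mathcal V$ is block triangular with diagonal blocks $T$ and $I_l$. This proves the determinant formula.

Condition (5) is sufficient by Theorem 1. If it fails, the symmetric matrix $T$ has an eigenvalue at least $2$, so $\mathcal G$ has a real eigenvalue at most $-1$. Taking a corresponding real eigenvector as the initial error gives errors that do not tend to zero. ∎

**Remark 3.** The trailing two-by-two block of $\mathcal P$ is a constraint preconditioner for the Schur complement of $A$ in $\mathcal B$. From this viewpoint, the determinant formula is the counterpart of the eigenvalue theorem of Keller, Gould and Wathen [9]. When $S=K$ the two blocks coincide, and Theorem 3 is then an instance of the degree-two property of exact block triangular preconditioners [8, 10].

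## 4 Conclusions

For SPD matrices $A$, $S$ and full row rank matrices $B$, $C$, the three theorems of [1] follow from the fact that the iteration matrix maps into $\mathcal V$, where the splitting takes the form (4). Convergence comes from the decrease of $y^TKy$, the eigenpairs are read from one block equation, and the ideal case is the statement that $\mathcal R$ vanishes on $\mathcal V$. The iteration converges from every initial guess exactly when $2S-BA^{-1}B^T$ is positive definite on $\operatorname{null}(C)$.
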